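# NORM CONVERGENCE OF SPARSE OPTIMAL CONTROLS FOR ARBITRARY DESIRED STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic optimal control problems with control constraints and the control cost $\beta\|u\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2$ are studied in dimension $n\le3$. Control and observation are distributed over a convex or $C^{1,1}$ domain. The differential operator is symmetric, with Lipschitz coefficients and no lower-order terms. For every fixed desired state in $L^2$, the optimal control is shown to depend continuously on $(\alpha,\beta)\in[0,\infty)^2$ in the norm of $L^1$, without source conditions or assumptions on the active sets. In particular, pure $L^1$-regularization converges in norm. Rates follow from the $L^1$-modulus of continuity of the limit control and the bounds, and their exponents are optimal for $\beta\to0$. For fixed $\beta$, the controls also converge almost everywhere as $\alpha\to0$. The main tool is a fourth-order counterpart of the $L^1$-estimate of Brezis and Strauss.

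**Mathematics Subject Classification.** 49K20, 49K40, 49N45, 35J30, 65J20.

**Keywords and phrases.** Sparse control, singular sets, $L^1$-regularization, strong convergence, fourth-order equations.

## 1. Introduction

This article is concerned with the dependence of the following problem **(P)** on its parameters $\alpha,\beta\ge0$: Minimize

$$\frac12\|y-y_d\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

among all pairs $(y,u)$ with

$$Ay=u\ \text{ in }\Omega,\qquad y|_\Gamma=0, \tag{1.2}$$

$$u_a\le u\le u_b\quad\text{a.e. on }\Omega. \tag{1.3}$$

The bounded domain $\Omega\subset\mathbb R^n$, $n\le3$, is convex or of class $C^{1,1}$. The operator $A$ is symmetric and elliptic, with Lipschitz coefficients and no lower-order terms. The desired state $y_d\in L^2(\Omega)$ is arbitrary but fixed. We write $u_{\alpha,\beta}$ for the optimal control. Given $\beta_0\ge0$, we ask whether $u_{\alpha,\beta}$ converges in norm to $u_0:=u_{0,\beta_0}$ as $(\alpha,\beta)\to(0,\beta_0)$, and how fast.

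For $\beta=\beta_0$, G. Wachsmuth and D. Wachsmuth [21] obtained convergence rates if the adjoint state $p_0$ of the limit problem satisfies

$$\mu\big(\{\,\big||p_0|-\beta_0\big|\le t\,\}\big)\le C\,t\quad\text{for all }t\ge0, \tag{1.4}$$

where $\mu$ is the Lebesgue measure. This condition forces $u_0$ to take only the values $u_a$, $0$ and $u_b$. It fails whenever the *singular set* $\{|p_0|=\beta_0\}$ has positive measure. In the inverse source problem, where $y_d$ is attainable and $\beta_0=0$, the singular set is all of $\Omega$. On this set the limit cost does not penalize oscillations. If $\alpha$ is much smaller than $|\beta-\beta_0|$, the usual arguments therefore give only weak convergence.

We show that oscillations nevertheless cannot develop. Let $\omega$ be the sum of the $L^1$-moduli of continuity of $u_0$, $u_a$ and $u_b$. Our main result, Theorem 4.3, gives

$$\|u_{\alpha,\beta}-u_0\|_{L^1}\le C\Big(\omega(r)+r+\frac{\alpha+|\beta-\beta_0|}{r^4}\Big)\quad\text{for all }r>0. \tag{1.5}$$

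Since $\omega(r)\to0$ as $r\to0$, norm convergence holds for every desired state and without any coupling of the parameters. If $\omega(r)=O(r^s)$ with $0<s\le1$, the order of convergence is $s/(s+4)$. This exponent cannot be improved for $\beta_0=0$, see Example 4.7. The theorem also covers other convex pointwise regularization terms.

Two further consequences concern $\alpha=0$. First,

$$\mu\big(\{u_{0,\beta}\ne u_{0,\beta_0}\}\big)\to0\quad\text{as }\beta\to\beta_0,$$

see Theorem 4.5. Thus $L^1$-regularization reproduces the limit control exactly outside a small set, and the region where the control acts varies continuously in measure with $\beta$. Second, if the constraints are dropped and $y_d$ is generated by a source in $L^1(\Omega)$, then the measure-valued solutions converge to this source in the total variation norm, see Theorem 4.6. By a separate argument, we prove in Theorem 5.2 that $u_{\alpha,\beta}\to u_{0,\beta}$ almost everywhere as $\alpha\to0$ with $\beta$ fixed.

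We turn to earlier work. For fixed $\beta$, norm convergence follows from the uniform convexity of the $L^2$-norm. The rates of [21] were extended by combining (1.4) with source conditions [19]. Necessity of such conditions is studied in [7, 20], and semilinear equations in [14]. Stadler [16] analyzed the dependence on $\beta$ for $\alpha>0$, with estimates that degenerate as $\alpha\to0$. When (1.4) holds and $\beta$ is fixed, the rates of [21] are better than those given by (1.5).

In sequence spaces, $l^1$-regularization converges in norm, see Daubechies *et al.* [8] and Grasmair *et al.* [11]. There, componentwise convergence and convergence of the norms imply strong convergence. The functions $1+\sin(kx_1)$ show that $L^1(\Omega)$ has no corresponding property, which adds to the differences between $l^1$ and $L^1$ discussed in [21]. Accordingly, the theory in spaces of measures provides weak-star convergence and rates in the Bregman distance [2]. Strong convergence is known where the limit takes extremal values, see Visintin [18] and Clason and Do [5]. Exact reproduction of parts of the data occurs in one-dimensional total variation denoising [15]. To our knowledge, norm convergence of $L^1$-regularization on singular sets is new. It cannot follow from the mapping properties of the solution operator alone, since a rough zero-order term in $A$ destroys it, see Example 4.8.

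Our proof uses that the difference of two adjoint states solves a fourth-order equation with an absorption term. For $-\Delta w+b(w)=f$ with $b$ nondecreasing and $b(0)=0$, Brezis and Strauss [3] proved $\|b(w)\|_{L^1}\le\|f\|_{L^1}$. Their argument rests on the maximum principle, and operators of higher order are not accretive in $L^1$ [13]. We prove that for $n\le3$ the estimate remains true for $\Delta^2$, up to a constant independent of $b$, see Theorem 3.4 and Corollary 3.5. The decay mechanism behind this is related to the energy method of Bernis [1] for compact supports. We combine it with a stopping-time construction of Calderón–Zygmund type [17].

### Notations and assumptions

Throughout, $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with boundary $\Gamma$, which is convex or of class $C^{1,1}$. We assume

$$Ay=-\sum_{i,j=1}^n\partial_i(a_{ij}\,\partial_jy)$$

with uniformly elliptic coefficients $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$. The solution operator $\mathcal S$ of (1.2) is self-adjoint on $L^2(\Omega)$. By [12], Chapters 2 and 3, it is an isomorphism onto $H^2(\Omega)\cap H_0^1(\Omega)$. Hence

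$$\|\mathcal Sf\|_{C^{0,1/2}(\bar\Omega)}+\|\mathcal Sf\|_{H^2}\le C\|f\|_{L^2}. \tag{1.6}$$

The bounds satisfy $u_a,u_b\in L^\infty(\Omega)$ and $u_a\le0\le u_b$. We set $U=\max(\|u_a\|_{L^\infty},\|u_b\|_{L^\infty})$, denote the admissible set by $U_{ad}$, and define

$$\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>r\},\qquad \omega(f,r)=\sup_{|h|\le r}\int_{\Omega\cap(\Omega-h)}|f(x+h)-f(x)|\,dx .$$

Cubes are closed and parallel to the axes. A cube $Q$ has side length $r_Q$, and $\lambda Q$ is the concentric cube with side length $\lambda r_Q$.

Two standard facts are used repeatedly. If $B$ is a ball or a cube of diameter $r$ and $w\in H^2(B)$, then the Poincaré and Sobolev inequalities provide an affine function $\ell$ with

$$\|w-\ell\|_{L^\infty(B)}\le Cr^{2-n/2}\|D^2w\|_{L^2(B)}. \tag{1.7}$$

Next, the gradient of an $H^1$-function vanishes a.e. on each level set ([10], Lemma 7.7). Applying this to $w$, $Aw$ and their first derivatives gives

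$$w,Aw\in H^2(\Omega)\quad\Longrightarrow\quad A^2w=0\ \text{ a.e. on each level set of }w. \tag{1.8}$$

## 2. Optimality conditions and a basic inequality

For a convex function $g:\mathbb R\to\mathbb R$, we consider the problem

$$\min_{u\in U_{ad}}\ \frac12\|\mathcal Su-y_d\|_{L^2}^2+\int_\Omega g(u)\,dx. \tag{P$_g$}$$

Problem **(P)** corresponds to $g(\xi)=\beta|\xi|+\frac\alpha2\xi^2$.

**Lemma 2.1.** *Problem* (P$_g$) *has a unique solution. A control $u\in U_{ad}$ with state $y=\mathcal Su$ and adjoint state $p=\mathcal S(y_d-y)$ is optimal if and only if, for almost all $x$,*

$$u(x)\ \text{ minimizes }\ \xi\mapsto g(\xi)-p(x)\,\xi\ \text{ on }[u_a(x),u_b(x)]. \tag{2.1}$$

*Proof.* The set $U_{ad}$ is weakly compact in $L^2(\Omega)$. On this set the objective is continuous, and it is strictly convex because $\mathcal S$ is injective. This gives existence and uniqueness. The tracking term has the gradient $-p$. Hence $u$ is optimal if and only if it minimizes $\tilde u\mapsto\int_\Omega(g(\tilde u)-p\tilde u)$ on $U_{ad}$, see [9], Chapter II. This minimization can be carried out pointwise. □

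The next lemma is a version of [21], Lemma 3.1.

**Lemma 2.2.** *Let $(u,y,p)$ and $(u_0,y_0,p_0)$ belong to convex functions $g$ and $g_0$, and let $R=g-g_0$. Then*

$$\|y-y_0\|_{L^2}^2\le\int_\Omega\big(R(u_0)-R(u)\big)\,dx .$$

*Proof.* By (2.1), we have $g(u)-g(u_0)\le p(u-u_0)$ and $g_0(u_0)-g_0(u)\le p_0(u_0-u)$. We add these inequalities, integrate, and use $(p-p_0,u-u_0)=-\|y-y_0\|_{L^2}^2$. □

Since $A$ annihilates constants, the function $w=p-p_0-\kappa$ satisfies, for every $\kappa\in\mathbb R$,

$$Aw=-(y-y_0),\qquad A^2w=-(u-u_0). \tag{2.2}$$

The desired state does not appear in (2.2), which is why its regularity will play no role.

## 3. An $L^1$-estimate for fourth-order equations

In this section, $w$ is a function with $w,Aw\in H^2(\Omega)$, and $v:=-A^2w$. Thus

$$\int_\Omega v\,\phi=-\int_\Omega Aw\,A\phi\quad\text{for all }\phi\in H^2(\Omega)\text{ with compact support in }\Omega. \tag{3.1}$$

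All constants depend only on $\Omega$ and $A$. For a cube with $2Q\subset\Omega$, we fix a smooth function $\phi_Q$ supported in $2Q$, with $0\le\phi_Q\le1$, $\phi_Q=1$ on $Q$, and $|D^k\phi_Q|\le Cr_Q^{-k}$ for $k=1,2$.

### 3.1. Absorbing functions

**Definition 3.1.** Let $B\subset\Omega$ be a cube and $0\le e\in L^1(B)$. We call $w$ *absorbing on $B$ with defect $e$* if for every $t>0$ there are a number $\gamma(t)\ge0$ and a sign $\sigma(t)\in\{-1,1\}$ such that, a.e. in $B$,

$$v\operatorname{sign}w\ge\gamma(t)-e\quad\text{where }|w|>t, \tag{3.2a}$$

$$\sigma(t)\,v\le\gamma(t)+e\quad\text{where }|w|<t. \tag{3.2b}$$

The model case is $A^2w+b(w)=f$ with $b$ nondecreasing and $b(0)=0$. Then $e=|f|$ and $\gamma(t)=\min(b(t),-b(-t))$, and $\sigma(t)$ records which entry attains the minimum.

For an absorbing function we set $G:=vw+e|w|$. By (3.2a), we have $G\ge0$ and

$$G\ge t\,\gamma(t)\quad\text{where }|w|>t. \tag{3.3}$$

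Where $|w|\ge t$, the definition of $G$ gives $|v|\le G/t+e$. Together with (3.2b), this shows

$$(\sigma(t)v-e)^+\le\gamma(t)+G/t\quad\text{a.e. in }B. \tag{3.4}$$

For cubes with $5Q\subset B$ we write

$$M_Q=\max_{5Q}|w|,\qquad \Phi(Q)=r_Q^{n-4}M_Q,\qquad \hat Q=\tfrac92Q.$$

The following Caccioppoli inequality is proved in the appendix.

**Lemma 3.2.** *If $w$ is absorbing on $5Q$ with defect $e$, then*

$$\int_{4Q}\big(|Aw|^2+|D^2w|^2+G\big)\le C_1\Big(r_Q^{n-4}M_Q^2+\int_{\hat Q}e|w|\Big).$$

### 3.2. Estimation by the maximum norm

Lemma 3.2 controls $v$ only where $|w|$ is large. To reach the remaining points, we subdivide cubes as long as the absorption is strong at their scale. On such a cube, either $w$ decays towards the center or the defect is large. When the subdivision stops, one sign of $v$ is bounded by (3.4), and the other by (3.1).

**Lemma 3.3.** *If $w$ is absorbing on $5Q_0$ with defect $e$, then*

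$$\int_{Q_0}|v|\le C\Big(\Phi(Q_0)+\int_{5Q_0}e\Big).$$

*The constant does not depend on $\gamma$ or $\sigma$.*

*Proof.* Let $\rho(t)=(t/\gamma(t))^{1/4}\in(0,\infty]$. For a dyadic subcube $Q$ of $Q_0$ with $M_Q>0$, let $t_Q$ be the integer power of two with $64t_Q\le M_Q<128t_Q$, and set

$$E(Q)=t_Q^{-1}\int_{\hat Q}e|w|.$$

A constant $K\ge2$ will be fixed in Step 1. We call $Q$ *terminal* if $M_Q=0$ or $r_Q\le K\rho(t_Q)$. Starting from $Q_0$, we divide every cube that is not terminal into its $2^n$ children. Let $\mathcal T$ be the resulting, possibly infinite, tree. Let $\mathcal N$ be the set of its non-terminal cubes, and $\mathcal F$ the set of its terminal cubes with $M_Q>0$.

**Step 1.** *The children $Q'$ of a cube $Q\in\mathcal N$ satisfy*

$$\sum_{Q'}\Phi(Q')\le\frac12\Phi(Q)+C\,\frac{\rho(t_Q)}{r_Q}\,E(Q). \tag{3.5}$$

Write $r=r_Q$, $t=t_Q$ and $\rho=\rho(t)<r/K$. Since $5Q'\subset3Q$, the left-hand side is at most $16r^{n-4}\max_{3Q}|w|$. If $\max_{3Q}|w|\le2t$, this proves (3.5).

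Otherwise, take $x\in3Q$ with $|w(x)|>2t$. The ball $B_\rho(x)$ lies in $4Q$. Let $\ell$ be the affine function from (1.7) on this ball. If $\|w-\ell\|_{L^\infty(B_\rho(x))}>t/2$, then

$$\int_{B_\rho(x)}|D^2w|^2\ge c\,t^2\rho^{n-4}.$$

If not, then $|w|>t$ on the part of the ball where $w(x)(\ell-\ell(x))\ge0$. This part contains a half ball, so (3.3) gives

$$\int_{B_\rho(x)}G\ge c\,t\gamma(t)\rho^n=c\,t^2\rho^{n-4}.$$

In both cases, Lemma 3.2 yields, with some $c_2>0$,

$$c_2\,t\rho^{n-4}\le C_1\big(128^2\,t\,r^{n-4}+E(Q)\big).$$

Because $n\le3$, we have $r^{n-4}\le(\rho/r)\rho^{n-4}\le\rho^{n-4}/K$. We fix $K=\max(2,\,2\cdot128^2C_1/c_2)$ and obtain $t\rho^{n-4}\le CE(Q)$. Therefore

$$\sum_{Q'}\Phi(Q')\le16\cdot128\,t\,r^{n-4}\le C\,\frac\rho r\,E(Q).$$

**Step 2.** *The defect terms are summable:*

$$\sum_{Q\in\mathcal N}\frac{\rho(t_Q)}{r_Q}E(Q)+\sum_{Q\in\mathcal F}E(Q)\le C\int_{5Q_0}e. \tag{3.6}$$

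Fix a point $x$ and a power of two $t$, and consider the cubes with $x\in\hat Q$ and $t_Q=t$. There are at most $6^n$ of each size. Those in $\mathcal N$ satisfy $r_Q>\rho(t)$, so their weights $\rho(t)/r_Q$ add up to at most $2\cdot6^n$.

Suppose that two of these cubes, $Q$ and $Q'$, belong to $\mathcal F$ and satisfy $r_{Q'}\le r_Q/64$. Let $P$ be the parent of $Q'$. The cube $5P$ contains $x\in\hat Q$ and has side length less than $r_Q/4$. Thus $5Q'\subset5P\subset5Q$, which implies $t_P=t$. Then $r_P\le r_Q\le K\rho(t_P)$, so $P$ is terminal. This is impossible, since $P$ was subdivided. Hence at most $6^{n+1}$ of the cubes under consideration belong to $\mathcal F$.

Finally, such cubes exist only if $t>|w(x)|/128$. The sum of $|w(x)|/t$ over these powers of two is at most $256$. Multiplying by $e(x)$ and integrating proves (3.6).

Summing (3.5) over the generations of the tree, we now find

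$$\sum_{Q\in\mathcal T}\Phi(Q)\le2\Phi(Q_0)+C\int_{5Q_0}e. \tag{3.7}$$

**Step 3.** *Estimate on the terminal cubes.* Let $Q\in\mathcal F$, $r=r_Q$ and $t=t_Q$. Then $\gamma(t)\le K^4tr^{-4}$. Moreover, $r^{-2}|Aw|\le tr^{-4}+|Aw|^2/t$. From (3.4) and Lemma 3.2 we obtain

$$\int_{2Q}\Big((\sigma(t)v-e)^++r^{-2}|Aw|\Big)\le C\big(\Phi(Q)+E(Q)\big). \tag{3.8}$$

Let $\mathcal F'\subset\mathcal F$ be a finite family on which $\sigma(t_Q)$ has a common value $\sigma$. Take a smooth function $\eta:[0,\infty)\to[0,1]$ with $\eta(0)=0$ and $\eta=1$ on $[1,\infty)$, and put

$$\phi=\eta\Big(\sum_{Q\in\mathcal F'}\phi_Q\Big).$$

Each point lies in a bounded number of the cubes $2Q$ of any given size. A geometric sum thus gives $(\sum r_Q^{-1}\chi_{2Q})^2\le C\sum r_Q^{-2}\chi_{2Q}$, and hence

$$|A\phi|\le C\sum_{Q\in\mathcal F'}r_Q^{-2}\chi_{2Q}.$$

We multiply the inequality $|v|\le2(\sigma v-e)^++2e-\sigma v$ by $\phi$ and integrate. By (3.1) and (3.8),

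$$\int_{\bigcup\mathcal F'}|v|\le2\int_{5Q_0}e+C\sum_{Q\in\mathcal F'}\big(\Phi(Q)+E(Q)\big).$$

We exhaust $\mathcal F$ for each of the two signs. In view of (3.6) and (3.7), this gives the asserted bound for the integral of $|v|$ over $\bigcup\mathcal F$.

**Step 4.** *The remaining points.* A point $x\in Q_0\setminus\bigcup\mathcal F$ lies either in a cube with $M_Q=0$, or in arbitrarily small cubes of $\mathcal T$. In the second case, $|w(x)|\le r_Q^{4-n}\Phi(Q)\to0$ by (3.7). So $w(x)=0$ in both cases. By (1.8), $v=0$ a.e. on $Q_0\setminus\bigcup\mathcal F$. □

### 3.3. Estimation by second derivatives

The maximum of $|w|$ is too large for our purposes, so we remove the affine part of $w$ from the estimate.

**Theorem 3.4.** *If $w$ is absorbing on $15Q$ with defect $e$, then*

$$\int_Q|v|\le C\int_{15Q}e+C\,r_Q^{n/2-2}\big(\|D^2w\|_{L^2(15Q)}+\|Aw\|_{L^2(15Q)}\big), \tag{3.9}$$

*where $C$ depends only on $\Omega$ and $A$.*

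*Proof.* Let $r=r_Q$, and let $T$ be the right-hand side of (3.9) with $C=1$. For every cube $Q'$ of side length $r$ with $2Q'\subset15Q$, identity (3.1) gives

$$\Big|\int v\,\phi_{Q'}\Big|\le CT. \tag{3.10}$$

If $w$ has no zero in $2Q$, it has a constant sign $\sigma$ there. Then $|v|\le\sigma v+2e$ on $2Q$, and (3.10) proves the claim.

Now let $w(x_0)=0$ with $x_0\in2Q$. Take $\ell$ from (1.7) on $15Q$ and set

$$D=\|w-\ell\|_{L^\infty(15Q)}\le Cr^{4-n}T,\qquad m=r\sum_i|\partial_i\ell|.$$

On $15Q$ we have $|w(x)-\nabla\ell\cdot(x-x_0)|\le2D$.

**Case 1.** *$m\le4D$.* Then $M_Q\le2D+\frac72m\le16D$. Hence $\Phi(Q)\le CT$, and Lemma 3.3 applies.

**Case 2.** *$m>4D$.* Put $t=3m$. On $2Q$ we have $|w|\le2m+2D<t$. Let $Q'$ be the cube of side length $r$ centered at $x_0+5r(\operatorname{sign}\partial_i\ell)_{i=1}^n$. Then $2Q'\subset15Q$, and $w\ge4m-2D>t$ on $2Q'$. By (3.2a) and (3.10),

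$$\gamma(t)\,r^n\le\int(v+e)\phi_{Q'}\le CT.$$

On $2Q$, condition (3.2b) gives $|v|\le2\gamma(t)+2e-\sigma(t)v$. We integrate this against $\phi_Q$ and use (3.10) once more. □

**Corollary 3.5.** *Let $n\le3$, and let $b:\mathbb R\to\mathbb R$ be nondecreasing with $b(0)=0$. If $w\in H^4(\mathbb R^n)$ and $\Delta^2w+b(w)=f\in L^1(\mathbb R^n)$, then*

$$\|b(w)\|_{L^1(\mathbb R^n)}\le C\|f\|_{L^1(\mathbb R^n)},$$

*where $C$ depends only on $n$.*

*Proof.* For $A=-\Delta$, estimate (3.9) is invariant under translations and dilations. It thus holds on all cubes with $e=|f|$ and a constant depending only on $n$. Let the cubes increase to $\mathbb R^n$. The last term in (3.9) tends to zero, and $b(w)=v+f$. □

## 4. Estimates of the regularization error

We fix $\beta_0\ge0$ and let $(u_0,y_0,p_0)$ belong to $g_0(\xi)=\beta_0|\xi|$. We set

$$\omega(r)=\omega(u_0,r)+\omega(u_a,r)+\omega(u_b,r).$$

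The triple $(u,y,p)$ belongs to another convex function $g$, and $v=u-u_0$.

### 4.1. Estimation by the modulus of continuity

We call a cube $B\subset\Omega$ *simple* if there are a number $\pi$ and a pair

$$(\underline u,\overline u)\in\{(u_a,u_b),\ (0,u_b),\ (u_a,0)\}$$

such that, a.e. in $B$,

$$u,u_0\in[\underline u,\overline u],\qquad u_0=\overline u\ \text{ where }p_0>\pi,\qquad u_0=\underline u\ \text{ where }p_0<\pi.$$

If $\beta_0=0$, every cube is simple, with $\pi=0$ and the pair $(u_a,u_b)$.

**Lemma 4.1.** *Let $B$ be simple, and let $\underline c\le c\le\overline c$ be the mean values of $\underline u,u_0,\overline u$ over $B$. Then there is $\kappa\in\mathbb R$ such that $w=p-p_0-\kappa$ is absorbing on $B$ with defect*

$$e=|u_0-c|+|\underline u-\underline c|+|\overline u-\overline c|.$$

*Proof.* Choose $\pi'\in\partial g(c)$ and set $w=(p-\pi')-(p_0-\pi)$. By (2.2), $-A^2w=v$. For $\tau\in\mathbb R$, let $\zeta(\tau)$ be a minimizer of $g(\xi)-(\pi'+\tau)\xi$ on $[\underline c,\overline c]$. For $t>0$, the numbers

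$$\gamma_+(t)=\zeta(t)-c,\qquad\gamma_-(t)=c-\zeta(-t)$$

are nonnegative, since $\pi'\in\partial g(c)$. Let $\gamma=\min(\gamma_+,\gamma_-)$.

We first show that, a.e. in $B$,

$$p-\pi'>\tau\ \Rightarrow\ v\ge\zeta(\tau)-c-e,\qquad p-\pi'<\tau\ \Rightarrow\ v\le\zeta(\tau)-c+e. \tag{4.1}$$

Let $p-\pi'>\tau$. If $u<\overline u$ and $\zeta(\tau)>\underline c$, the one-sided derivatives of $g$ satisfy

$$g_+'(u)\ge p>\pi'+\tau\ge g_-'(\zeta(\tau)),$$

and so $u\ge\zeta(\tau)$. If $u=\overline u$, then $u\ge\zeta(\tau)-|\overline u-\overline c|$. If $\zeta(\tau)=\underline c$, then $u\ge\zeta(\tau)-|\underline u-\underline c|$. Subtracting $u_0$ proves the first implication. The second is symmetric.

We claim next that, for $t>0$,

$$w>t\ \Rightarrow\ v\ge\gamma(t)-e,\qquad w>-t\ \Rightarrow\ v\ge-\gamma_-(t)-e. \tag{4.2}$$

Where $p_0\ge\pi$, we have $p-\pi'\ge w$, and (4.2) follows from (4.1) with $\tau=\pm t$. Where $p_0<\pi$, we have $u_0=\underline u$. There $v\ge0$ and $\gamma(t)\le c-\underline c\le e$, so (4.2) holds again. By symmetry,

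$$w<-t\ \Rightarrow\ -v\ge\gamma(t)-e,\qquad w<t\ \Rightarrow\ v\le\gamma_+(t)+e.$$

These four implications give (3.2), with $\sigma(t)=1$ if $\gamma_+(t)\le\gamma_-(t)$ and $\sigma(t)=-1$ otherwise. □

The error in the controls can now be bounded by the error in the states.

**Proposition 4.2.** *If all cubes in $\Omega$ of diameter $r$ are simple, then*

$$\|u-u_0\|_{L^1(\Omega_r)}\le C\big(\omega(r)+r^{-2}\|y-y_0\|_{L^2}\big), \tag{4.3}$$

*where $C$ depends only on $\Omega$ and $A$.*

*Proof.* Take the cubes $Q$ of a grid of width $r/(15\sqrt n)$ that meet $\Omega_r$. There are at most $Cr^{-n}$ of them. The cubes $B=15Q$ have diameter $r$, lie in $\Omega$, and have bounded overlap. We apply Lemma 4.1 and Theorem 3.4 to each of them and sum.

If $f_B$ denotes the mean value of a function $f$ over $B$, then

$$\int_B|f-f_B|\le\frac1{\mu(B)}\int_{|h|\le r}\int_{B\cap(B-h)}|f(x+h)-f(x)|\,dx\,dh.$$

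So the integrals of the defects add up to at most $C\omega(r)$. The functions $D^2w$ and $Aw$ do not depend on $\kappa$. By the Cauchy–Schwarz inequality, the remaining terms add up to at most $Cr^{-2}\|p-p_0\|_{H^2}$. Now use (1.6). □

Estimate (4.3) involves no modulus of continuity of $u$, and its constant is independent of $g$ and of the bounds. It leads to our main result.

**Theorem 4.3.** *Let $y_d\in L^2(\Omega)$ and $\beta_0\ge0$. Let $g$ be convex, and let $g(\xi)-\beta_0|\xi|$ be Lipschitz continuous on $[-U,U]$ with constant $\varepsilon$. Then the solution of* (P$_g$) *satisfies, for all $r>0$,*

$$\|u-u_0\|_{L^1}\le C\big(\omega(r)+r+\varepsilon r^{-4}\big), \tag{4.4a}$$

$$\|y-y_0\|_{L^2}^2\le\varepsilon\,\|u-u_0\|_{L^1}. \tag{4.4b}$$

*The constant depends only on $\Omega$, $A$, $U$ and, if $\beta_0>0$, on $\beta_0$ and $\|y_d\|_{L^2}$. For $u=u_{\alpha,\beta}$ one can take $\varepsilon=U\alpha+|\beta-\beta_0|$.*

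*Proof.* Inequality (4.4b) follows from Lemma 2.2. With (1.6), it implies $\|p-p_0\|_{L^\infty}\le C\sqrt\varepsilon$.

Let $\beta_0>0$. By (1.6), there is $r_0>0$ such that $p_0$ oscillates by at most $\beta_0$ on sets of diameter at most $r_0$. There is also $\varepsilon_0>0$ such that

$$\|p-p_0\|_{L^\infty}+\varepsilon<\beta_0/2\quad\text{if }\varepsilon\le\varepsilon_0.$$

If $r>r_0$ or $\varepsilon>\varepsilon_0$, then $r+\varepsilon r^{-4}\ge\min(r_0,\varepsilon_0r_0^{-4})$, and (4.4a) follows from $|v|\le2U$.

Otherwise, consider a cube of diameter $r$. Either $p_0\ge-\beta_0/2$ throughout the cube, or $p_0\le\beta_0/2$ throughout. In the first case $p>-\beta_0+\varepsilon$, so $g(\xi)-p\xi$ is strictly decreasing on $[-U,0]$. Hence $u\ge0$. By (2.1) for $u_0$, the cube is simple with $\pi=\beta_0$ and the pair $(0,u_b)$. The second case is symmetric.

Thus Proposition 4.2 applies, as it always does for $\beta_0=0$. Since $\mu(\Omega\setminus\Omega_r)\le Cr$, we get

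$$\|v\|_{L^1}\le C\big(\omega(r)+Ur\big)+Cr^{-2}\big(\varepsilon\|v\|_{L^1}\big)^{1/2}.$$

Young's inequality gives (4.4a). □

**Corollary 4.4.** *For every $y_d\in L^2(\Omega)$ and $1\le q<\infty$, the mapping $(\alpha,\beta)\mapsto u_{\alpha,\beta}$ is continuous from $[0,\infty)^2$ to $L^q(\Omega)$.*

*If, in addition, $\omega(r)\le Lr^s$ for some $s\in(0,1]$ and all $r\le1$, then in Theorem 4.3 we have, for $\varepsilon\le1$,*

$$\|u-u_0\|_{L^1}\le C\varepsilon^{\frac s{s+4}},\qquad\|y-y_0\|_{L^2}+\|p-p_0\|_{L^\infty}\le C\varepsilon^{\frac{s+2}{s+4}}, \tag{4.5}$$

*where $C$ also depends on $L$.*

*Proof.* At a point $(0,\beta_0)$, let first $\varepsilon\to0$ and then $r\to0$ in (4.4a). At a point $(\alpha_0,\beta_0)$ with $\alpha_0>0$, strong convexity adds the term $\frac{\alpha_0}2\|u_{\alpha,\beta}-u_{\alpha_0,\beta_0}\|_{L^2}^2$ to the left-hand side in Lemma 2.2, and the right-hand side tends to zero. The control constraints turn convergence in $L^1$ into convergence in $L^q$. For (4.5), choose $r=\varepsilon^{1/(s+4)}$ and use (4.4b) and (1.6). □

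The case $s=1$ covers limit controls and bounds of bounded variation. It therefore admits the jumps that are excluded by the source condition discussed in [21], Section 3.2.

### 4.2. Exact recovery and continuity of the support

**Theorem 4.5.** *For every $y_d\in L^2(\Omega)$ and $\beta_0\ge0$,*

$$\mu\big(\{u_{0,\beta}\ne u_{0,\beta_0}\}\big)\to0\quad\text{as }\beta\to\beta_0.$$

*In particular, $\beta\mapsto\mu(\{u_{0,\beta}\ne0\})$ is continuous on $[0,\infty)$ and attains every value between $0$ and $\mu(\{u_{0,0}\ne0\})$.*

*Proof.* Let $u=u_{0,\beta}$. We split $\Omega$ into three sets.

Where $|p|=\beta$ and $|p_0|=\beta_0$, the function $p-p_0$ takes at most four values. By (1.8) and (2.2), $u=u_0$ a.e. on this set.

Where $|p|=\beta$ and $|p_0|\ne\beta_0$, we have

$$0<\big||p_0|-\beta_0\big|\le\|p-p_0\|_{L^\infty}+|\beta-\beta_0|.$$

The right-hand side tends to zero, and hence so does the measure of this set.

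Where $|p|\ne\beta$, condition (2.1) gives $u\in\{u_a,0,u_b\}$. Let $\vartheta(x)\in(0,\infty]$ be the distance from $u_0(x)$ to $\{u_a(x),0,u_b(x)\}\setminus\{u_0(x)\}$. On this third set, $u\ne u_0$ implies $|v|\ge\vartheta$. For each $\delta>0$,

$$\mu(\{|v|\ge\vartheta\})\le\mu(\{\vartheta<\delta\})+\delta^{-1}\|v\|_{L^1}.$$

By Corollary 4.4, the right-hand side vanishes if we let first $\beta\to\beta_0$ and then $\delta\to0$.

Finally, $u_{0,\beta}=0$ for $\beta\ge\|\mathcal Sy_d\|_{L^\infty}$ by Lemma 2.1. The last claim follows from the intermediate value theorem. □

### 4.3. Problems without control constraints

Without (1.3), the problem for $\alpha=0$ is posed in $\mathcal M(\Omega)=C_0(\Omega)^*$, see [6]. The operator $\mathcal S:L^2(\Omega)\to C_0(\Omega)$ is compact and has dense range. Its adjoint extends $\mathcal S$ to an injective operator from $\mathcal M(\Omega)$ to $L^2(\Omega)$, which maps weak-star convergent sequences to strongly convergent ones. Hence, for $\beta>0$, the functional

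$$J(\nu)=\tfrac12\|\mathcal S\nu-y_d\|_{L^2}^2+\beta\|\nu\|_{\mathcal M}$$

has a unique minimizer $\nu_\beta$.

**Theorem 4.6.** *Let $y_d=\mathcal Su^\dagger$ with $u^\dagger\in L^1(\Omega)$. Then, for all $r>0$,*

$$\|\nu_\beta-u^\dagger\|_{\mathcal M}\le C\big(\omega(u^\dagger,r)+\|u^\dagger\|_{L^1(\Omega\setminus\Omega_r)}+\beta r^{-4}\big), \tag{4.6}$$

*where $C$ depends only on $\Omega$ and $A$. In particular, $\|\nu_\beta-u^\dagger\|_{\mathcal M}\to0$ as $\beta\to0$.*

*Proof.* Let $u_0^k$ be the truncation of $u^\dagger$ at $\pm k$. Consider **(P)** with $\alpha=0$, bounds $\pm k$ and desired state $\mathcal Su_0^k$. For the parameter $\beta_0=0$ the solution is $u_0^k$. Let $u^k$ be the solution for the parameter $\beta$, and let $v^k=u^k-u_0^k$.

By optimality, $\|u^k\|_{L^1}\le\|u_0^k\|_{L^1}$. This implies

$$\|v^k\|_{L^1(\Omega\setminus\Omega_r)}\le2\|u_0^k\|_{L^1(\Omega\setminus\Omega_r)}+\|v^k\|_{L^1(\Omega_r)}.$$

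We combine this with (4.3), (4.4b) and Young's inequality. Truncation increases neither the modulus of continuity nor the absolute value. So $\|v^k\|_{L^1}$ is bounded by the right-hand side of (4.6), uniformly in $k$.

A subsequence of $(u^k)$ converges weak-star to a measure $\nu$. Every $f\in L^\infty(\Omega)$ is admissible for large $k$, and $\mathcal Su_0^k\to y_d$ in $L^2(\Omega)$. Therefore $J(\nu)\le J(f)$. Each measure is the weak-star limit of a sequence of bounded functions whose $L^1$-norms do not exceed its norm. Thus $\nu$ minimizes $J$, that is, $\nu=\nu_\beta$. Weak-star lower semicontinuity of the norm gives (4.6). □

### 4.4. Discussion of the rates and of the assumptions

The first example shows that the exponents in (4.5) are optimal for $\beta_0=0$.

**Example 4.7.** Let $A=-\Delta$, $u_b=-u_a=1$ and $s\in(0,1]$. Take a ball $B\subset\Omega$ and a nonzero function $\psi\in C_c^\infty(B)$ with $0\le\psi\le1$. Set

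$$\lambda=\beta^{1/(s+4)},\qquad q=\beta\,\psi\cos(x_1/\lambda),\qquad f=\Delta^2q.$$

For small $\beta$ we have

$$|f|\le2\lambda^s\le1,\qquad|\nabla f|\le2\lambda^{s-1},\qquad\|f\|_{L^1}\ge c_\psi\lambda^s,\qquad\|\Delta q\|_{L^2}\ge c_\psi\lambda^{s+2}.$$

In particular, $\omega(f,r)\le4\mu(B)r^s$. For $y_d=\mathcal Sf$ we get $u_{0,0}=f$. On the other hand, $|\mathcal Sy_d|=|q|\le\beta$, so $u_{0,\beta}=0$. Both orders in (4.5) are thus attained within a class with fixed $L$.

The exponent for the controls is optimal for a single desired state as well. Carry out the construction in disjoint balls $B_k$, with $\beta_k\to0$ so small that $\beta_k^{1/k}\le c_{\psi_k}$. Let $u_0=\sum_kf_k$ and $y_d=\mathcal Su_0$. Then $\omega(r)\le4\mu(\Omega)r^s$. Comparing $u=u_{0,\beta_k}$ with the admissible control $u_0-f_k$ gives

$$\beta_k\|u\|_{L^1}\le\tfrac12\|\mathcal Sf_k\|_{L^2}^2+\beta_k\big(\|u_0\|_{L^1}-\|f_k\|_{L^1}\big).$$

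Since $\|\mathcal Sf_k\|_{L^2}^2=(f_k,q_k)\le\beta_k\|f_k\|_{L^1}$, we conclude

$$\|u-u_0\|_{L^1}\ge\tfrac12\|f_k\|_{L^1}\ge\tfrac12\beta_k^{\frac s{s+4}+\frac1k}.$$

In [21], the operator may contain a zero-order coefficient in $L^\infty(\Omega)$. Norm convergence fails in that generality.

**Example 4.8.** Let $\varphi\ge0$ be continuous and nowhere approximately differentiable, see [4] for such functions. Let $A=-\Delta+\varphi(x_1)$. Then $\mathcal S$ is still self-adjoint and satisfies (1.6). Take $u_b=-u_a=1$ and $y_d=\mathcal S(1/2)$, so that $u_{0,0}=1/2$.

For $\alpha=0$ and $\beta>0$, we have $y_d-y=Ap=\pm\beta\varphi(x_1)$ a.e. on $\{p=\pm\beta\}$. The function $y_d-y$ is absolutely continuous on almost all lines parallel to the $x_1$-axis. But $\varphi$ cannot agree with an absolutely continuous function on a set of positive length. Hence $\mu(\{|p|=\beta\})=0$, and $u_{0,\beta}$ takes only the values $-1,0,1$. Consequently, $\|u_{0,\beta}-u_{0,0}\|_{L^1}\ge\mu(\Omega)/2$ for all $\beta>0$.

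All results above concern a fixed desired state. For $\alpha=0$, they do not assert stability under perturbations of $y_d$ that are small only in $L^2(\Omega)$.

## 5. Pointwise convergence, $\beta$ fixed

Let $\beta\ge0$ be fixed, and write $(u_\alpha,y_\alpha,p_\alpha)$ for the solution of **(P)**. For $\alpha>0$, condition (2.1) reads

$$u_\alpha=P_{[u_a,u_b]}\Big(\alpha^{-1}\operatorname{sign}(p_\alpha)\,(|p_\alpha|-\beta)^+\Big), \tag{5.1}$$

where $P$ denotes the projection onto an interval. We fix representatives of $u_a$ and $u_b$, and use the continuous representatives of $y_\alpha$ and $p_\alpha$. Then (5.1) defines $u_\alpha$ at every point.

As in [21], we use the derivative $\dot y_\alpha$ with respect to $\alpha$. There it is estimated with the help of (1.4). Its square integral can be bounded without any such assumption, and it takes the place of a Littlewood–Paley function [17].

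**Lemma 5.1.** *The mapping $\alpha\mapsto y_\alpha$ is absolutely continuous from $[0,1]$ to $L^2(\Omega)$, and*

$$\int_0^1\|\dot y_\alpha\|_{L^2}^2\,d\alpha\le\tfrac12\|u_0\|_{L^2}^2.$$

*Proof.* Let $N(\alpha)=\frac12\|u_\alpha\|_{L^2}^2$. For $0\le\alpha'<\alpha$, Lemma 2.2 gives

$$\|y_\alpha-y_{\alpha'}\|_{L^2}^2\le(\alpha-\alpha')\big(N(\alpha')-N(\alpha)\big).$$

In particular, $N$ is nonincreasing. For disjoint intervals $(\alpha_i',\alpha_i)$, the Cauchy–Schwarz inequality yields

$$\sum_i\|y_{\alpha_i}-y_{\alpha_i'}\|_{L^2}\le N(0)^{1/2}\Big(\sum_i(\alpha_i-\alpha_i')\Big)^{1/2}.$$

This proves absolute continuity. As $L^2(\Omega)$ is a Hilbert space, the mapping is differentiable a.e. and is the integral of its derivative. Finally, $\|\dot y_\alpha\|_{L^2}^2\le-N'(\alpha)$ for almost all $\alpha$. □

**Theorem 5.2.** *Let $y_d\in L^2(\Omega)$ and $\beta\ge0$. For almost every $x\in\Omega$, as $\alpha\to0$,*

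$$u_\alpha(x)\to u_0(x)\qquad\text{and}\qquad y_\alpha(x)-y_0(x)=o(\alpha^{1/2}).$$

*Proof.* Let $z_\alpha=y_\alpha-y_0$ and $w_\alpha=p_\alpha-p_0=-\mathcal Sz_\alpha$. Then $w_\alpha\to0$ uniformly. Define

$$H_k=\int_0^{1/k}\big(|\dot y_\alpha|^2+|D^2\mathcal S\dot y_\alpha|^2\big)\,d\alpha,\qquad k\in\mathbb N.$$

By Lemma 5.1 and (1.6), $H_k\in L^1(\Omega)$ and $H_k\downarrow0$ a.e. For $\alpha\le1/k$, the Cauchy–Schwarz inequality gives

$$|z_\alpha|^2+|D^2w_\alpha|^2\le\alpha H_k\quad\text{a.e.} \tag{5.2}$$

Let $x$ be a Lebesgue point of $u_0$, $u_a$, $u_b$, of all $H_k$, and of the characteristic functions of $\{p_0=\pm\beta\}$. Assume also that $H_k(x)\to0$ and that (2.1) holds for $u_0$ at $x$. Almost every point has these properties.

Since $z_\alpha$ is continuous, (5.2) implies $|z_\alpha(x)|^2\le\alpha H_k(x)$ for all $\alpha\le1/k$. This proves the claim on the states. With $r=\alpha^{1/4}$, we also obtain

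$$r^{-n}\int_{B_r(x)}\big(|z_\alpha|^2+|D^2w_\alpha|^2\big)=o(\alpha). \tag{5.3}$$

**Case 1.** *$|p_0(x)|\ne\beta$.* By (5.1) and $p_\alpha(x)\to p_0(x)$, we have $u_\alpha(x)=u_0(x)$ for small $\alpha$.

**Case 2.** *$p_0(x)=\beta$.* The case $p_0(x)=-\beta$ is symmetric. Let $\underline u=0$ if $\beta>0$, and $\underline u=u_a$ if $\beta=0$. For small $\alpha$, formula (5.1) becomes

$$u_\alpha=P_{[\underline u,u_b]}(w_\alpha/\alpha)\quad\text{on }\{p_0=\beta\}.$$

By (1.7) and (5.3), there are affine functions $\ell_\alpha$ with

$$\sup_{\xi\in B_1(0)}\big|\alpha^{-1}w_\alpha(x+r\xi)-\ell_\alpha(\xi)\big|\to0.$$

Set $F_\alpha=P_{[\underline u(x),u_b(x)]}(\ell_\alpha)$. The set $\{p_0=\beta\}$ has density one at $x$, and $x$ is a Lebesgue point of the bounds. Therefore

$$u_\alpha(x)-F_\alpha(0)\to0,\qquad u_\alpha(x+r\,\cdot)-F_\alpha\to0\ \text{ in }L^1(B_1(0)). \tag{5.4}$$

For $\phi\in C_c^\infty(B_1(0))$, let $\phi_r=\phi((\cdot-x)/r)$. Then (5.3) gives

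$$r^{-n}\int(u_\alpha-u_0)\phi_r=r^{-n}\int z_\alpha\,A\phi_r=r^{-2}\,o(\alpha^{1/2})=o(1).$$

Together with (5.4), this shows that the uniformly bounded functions $F_\alpha$ converge weak-star in $L^\infty(B_1(0))$ to the constant $u_0(x)$. In particular, their mean values over each of the $2^n$ orthants of $B_1(0)$ tend to $u_0(x)$.

Each $F_\alpha$ is a nondecreasing function of an affine function. Thus $F_\alpha\ge F_\alpha(0)$ on one orthant, and $F_\alpha\le F_\alpha(0)$ on the opposite one. Hence $F_\alpha(0)\to u_0(x)$, and (5.4) completes the proof. □

## A. Proof of Lemma 3.2

Let $r=r_Q$. Choose a smooth function $\psi$ supported in $\hat Q$, with $0\le\psi\le1$, $\psi=1$ on $4Q$, and $|D^k\psi|\le Cr^{-k}$ for $k=1,2$. Set

$$X=\|\psi^2Aw\|_{L^2},\qquad Y=r^{-1}\|\psi\nabla w\|_{L^2},\qquad Z=r^{-2}\|w\|_{L^2(\hat Q)}.$$

Integration by parts in $\int\psi^2w\,Aw$ and ellipticity give $Y^2\le C(XZ+YZ)$. Hence

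$$Y^2\le C(XZ+Z^2). \tag{A.1}$$

Since the coefficients are Lipschitz continuous and $r\le\operatorname{diam}\Omega$, we have

$$|A(\psi^4w)-\psi^4Aw|\le C\psi^2\big(r^{-1}\psi|\nabla w|+r^{-2}|w|\big).$$

We use $\phi=\psi^4w$ in (3.1) and recall that $vw=G-e|w|$ with $G\ge0$. This yields

$$X^2+\int\psi^4G\le\int_{\hat Q}e|w|+CX(Y+Z).$$

By (A.1) and Young's inequality,

$$X^2+Y^2+\int\psi^4G\le C\Big(Z^2+\int_{\hat Q}e|w|\Big).$$

Moreover, (1.6) gives

$$\|D^2w\|_{L^2(4Q)}\le C\|A(\psi^2w)\|_{L^2}\le C(X+Y+Z).$$

The claim follows from $Z^2\le Cr^{n-4}M_Q^2$. □

## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations* **9** (1984) 271–312.

[2] K. Bredies and H.K. Pikkarainen, Inverse problems in spaces of measures. *ESAIM: COCV* **19** (2013) 190–218.

[3] H. Brezis and W.A. Strauss, Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* **25** (1973) 565–590.

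[4] A.M. Bruckner, *Differentiation of Real Functions*. Lecture Notes in Math. **659**, Springer, Berlin (1978).

[5] C. Clason and T.B.T. Do, Convex regularization of discrete-valued inverse problems, in *New Trends in Parameter Identification for Mathematical Models*. Birkhäuser, Cham (2018) 31–51.

[6] C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces. *ESAIM: COCV* **17** (2011) 243–266.

[7] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.* **70** (2018) 295–320.

[8] I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* **57** (2004) 1413–1457.

[9] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*. North-Holland, Amsterdam (1976).

[10] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Second edition, Springer, Berlin (1983).

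[11] M. Grasmair, M. Haltmeier and O. Scherzer, Sparse regularization with $l^q$ penalty term. *Inverse Problems* **24** (2008) 055020.

[12] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston (1985).

[13] M. Langer and V. Maz'ya, On $L^p$-contractivity of semigroups generated by linear partial differential operators. *J. Funct. Anal.* **164** (1999) 73–109.

[14] F. Pörner and D. Wachsmuth, Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. *Math. Control Relat. Fields* **8** (2018) 315–335.

[15] W. Ring, Structural properties of solutions to total variation regularization problems. *ESAIM: M2AN* **34** (2000) 799–810.

[16] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009) 159–181.

[17] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970).

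[18] A. Visintin, Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* **9** (1984) 439–466.

[19] D. Wachsmuth and G. Wachsmuth, Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. *Control Cybernet.* **40** (2011) 1125–1158.

[20] D. Wachsmuth and G. Wachsmuth, Necessary conditions for convergence rates of regularizations of optimal control problems, in *System Modeling and Optimization*, IFIP Adv. Inf. Commun. Technol. **391**, Springer, Heidelberg (2013) 145–154.

[21] G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM: COCV* **17** (2011) 858–886.
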